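# Sharp Minimax Prediction of High-Dimensional Time-Varying Coefficients from Noisy High-Frequency Observations with an Arbitrary Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a high-dimensional time-varying regression coefficient can be predicted from past noisy high-frequency observations. The loss is the excess variance of the hedged position. The coefficient is a semimartingale whose level and drift are bounded in the $\ell_1$ and $\ell_\infty$ norms, and whose volatility is unrestricted. The volatility matrix of the covariates may be singular or discontinuous, and may have any number of factors of any strength. We find the asymptotic minimax risk, including its constant. It is attained by an explicit recursion, the Spectral Exponentiated Gradient (SEG) predictor, which needs no factor estimation, restricted eigenvalue condition, or nonconvex optimization. In the sparse diffusion model of Shin and Kim (2024), its mean integrated squared error is $O(s^{5/4}n^{-1/4}\sqrt{\log p})$, and neither exponent can be improved under exact sparsity. In fixed dimension with noise-free covariates, the minimax constant for a martingale coefficient in any compact convex set is determined by the Gaussian width of that set.

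**Keywords:** Bass martingale, exponentiated gradient, Gaussian width, hedging, microstructure noise, minimax risk.

## 1 Introduction

High-frequency regression measures the exposure of an asset to risk factors while letting that exposure move over time. For finitely many factors, Mykland and Zhang (2009) and Aït-Sahalia et al. (2020) developed estimators based on local regressions. Chen et al. (2024) allowed noise and a growing dimension. Under sparsity, Kim et al. (2026) and Shin and Kim (2025) used local penalized regressions, Kolokolov and Yu (2026) used penalized splines, and Zhu (2026) studied screening of the spot support. These four papers assume noise-free prices, a regular volatility process, and eigenvalue conditions on the covariates.

Shin and Kim (2024) treated noise, strong dependence, sparsity, and time variation together. They remove a fixed number of pervasive factors by local principal components and then solve a nonconvex LASSO problem in each window. They evaluate the result by out-of-sample $R^2$. In their data, handling the noise matters greatly, while the factor adjustment adds little. They leave open both a time-varying rank and a theoretically justified prediction method. This raises two questions. What is the best out-of-sample performance that any method can guarantee? How much must be known about the dependence among the covariates to reach it?

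We answer both questions. Suppose that the coefficient has entries bounded by $\theta$ and $\ell_1$ norm bounded by $s\theta$, and that its drift obeys the same bounds multiplied by $a$. Let $\nu$ bound the residual volatility. Let $\omega$ and $\omega_X$ bound the noise levels of the hedged position and of each covariate. With $n$ observations of $p$ covariates, and under the growth conditions of Theorem 2, the minimax excess hedging variance is

$$
(1+o(1))\;2\Big(1+\frac{2a}{3}\Big)\,\theta s\,\sqrt{\nu(\omega+\nu\omega_X)\log(p/s)}\;n^{-1/4}. \tag{1.1}
$$

The upper bound holds for arbitrary time-varying correlations. The lower bound already holds when the covariates are known to be independent Brownian motions. An unknown factor structure therefore costs nothing in the minimax sense, even in the constant. To our knowledge, neither the rate nor the constant was known for this problem.

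The upper bound starts from one observation. If $\beta$ is a martingale and a score $g$ is known at time $t$, then $E\langle\beta(t),g\rangle=E\langle\beta(1),g\rangle$. Following the moving coefficient thus reduces to competing with the single vector $\beta(1)$. By comparison, the tracking bounds of Herbster and Warmuth (2001) and Hall and Willett (2013) involve a path length, which is infinite for a diffusion, and those of Guo and Ljung (1995) require an excitation condition. For the lower bound, we show that a predictor must keep acquiring information about a diffusing coefficient, while the information it can acquire is limited by its own loss.

Several ingredients come from earlier work. The spectral weights follow Bibinger and Reiß (2014). Noise-corrected gradients appear in Cesa-Bianchi et al. (2011) and Loh and Wainwright (2012). The update is a capped exponentiated gradient rule (Kivinen and Warmuth, 1997; Koolen et al., 2010). The lower bound combines the van Trees inequality (Gill and Levit, 1995), the link between information and filtering error (Duncan, 1970), and sparse priors as in Donoho and Johnstone (1994). It also uses the martingale of Bass (1983). For related extremal properties of martingales, see Mertens and Zamir (1977), Backhoff-Veraguas et al. (2020), and the entropy characterization in arXiv:2612.46621.

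Section 2 describes the model and the loss. Section 3 constructs the predictor and states the results. Section 4 concludes, and the Appendix contains the proofs.

## 2 The model setup

We write $\|v\|_\Sigma^2=v^\top\Sigma v$, $t_i=i/n$, and $\Delta_i^nf=f(t_i)-f(t_{i-1})$. For a matrix, $\|\cdot\|_2$ is the spectral norm. A compact convex set $K$ has support function $\sigma_K(x)=\max_{b\in K}\langle b,x\rangle$ and Gaussian width $w(K)=E\sigma_K(\zeta)$, where $\zeta$ is standard normal. Constants $C$ depend only on the fixed constants of the model, and $C_\iota$ may also depend on $\iota$. All $o(\cdot)$ terms are uniform over the model class.

On a space with filtration $(\mathcal F_t)_{t\in[0,1]}$, the $p$-dimensional covariate process $X$ and the dependent process $Y$ satisfy

$$
dX=\mu(t)\,dt+dX^c+dX^J,\qquad dY=\mu_0(t)\,dt+\beta(t-)^\top dX^c+dZ+dY^J. \tag{2.1}
$$

Here $X^c$ and $Z$ are continuous martingales with $d[X^c]=\Sigma(t)dt$, $d[Z]=\nu_z^2(t)dt$, and $[X^c,Z]=0$. The jump parts $X^J$ and $Y^J$ are adapted and piecewise constant, with arbitrary jump sizes. The coefficient is

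$$
\beta(t)=M(t)+\int_0^t\mu_\beta(u)\,du, \tag{2.2}
$$

where $M$ is a càdlàg martingale with $[M,X^c]=0$ and $[M,Z]=0$. All drifts and volatilities are predictable and may depend on past prices.

We observe

$$
Y^o(t_i)=Y(t_i)+\epsilon_i^Y,\qquad X^o(t_i)=X(t_i)+\epsilon_i^X,\qquad i=0,\ldots,n. \tag{2.3}
$$

The vectors $\epsilon_i=(\epsilon_i^Y,\epsilon_i^X)$ are centered, independent over $i$, and independent of $\mathcal F_1$. Their common covariance matrix $V=(V_{jj'})_{0\le j,j'\le p}$ is unknown. Index $0$ refers to $Y$, and $V^X$ is the covariate block. The noise variance of the position hedged with $b$ is $q(b)=\mathrm{Var}(\epsilon_i^Y-b^\top\epsilon_i^X)$.

A *predictor* is a process $\hat\beta$ that is constant on each interval $(t_{i-1},t_i]$ and depends there only on the observations up to $t_{i-1}$. Its risk is

$$
\mathcal R(\hat\beta)=E\int_0^1\|\hat\beta(t)-\beta(t)\|_{\Sigma(t)}^2\,dt. \tag{2.4}
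$$

The continuous part of $Y-\int\hat\beta^\top dX$ has expected quadratic variation $E\int\nu_z^2dt+\mathcal R(\hat\beta)$. So $\mathcal R$ is the part of the out-of-sample residual variance that is due to not knowing $\beta$.

We describe sparsity through the set

$$
K=\{b\in\mathbb R^p:\ \|b\|_\infty\le\theta,\ \|b\|_1\le s\theta\}, \tag{2.5}
$$

where $s$ is an integer. This is the convex hull of the $s$-sparse vectors with entries in $[-\theta,\theta]$. It also contains vectors with many weak exposures.

## 3 High-dimensional high-frequency prediction

### 3.1 Prediction procedure

The procedure uses the bounds $\theta,s,a,\nu,\omega,\omega_X$ of Assumption 1 below. Define

$$
\kappa^2=\frac{2\nu(\omega+\nu\omega_X)}{\sqrt n},\qquad L=\log\frac{2ep}{s},\qquad r_n=\Big(1+\frac{2a}3\Big)\theta s\kappa\sqrt{2L}. \tag{3.1}
$$

Also let $k=\lceil n\kappa^2\log n\rceil$, $h=k/n$, $T=\log^2n$, and $J=\lceil\log n\rceil$.

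#### 3.1.1 Step 1: Spectral scores and jump truncation

Let $\Gamma$ be the $(k-1)\times(k-1)$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Put

$$
P=\frac In+\omega_X^2\Gamma,\qquad Q=\frac{\nu^2I}n+\omega^2\Gamma,\qquad A=\frac{kP^{-1}Q^{-1}}{\operatorname{tr}(P^{-1}Q^{-1})},\qquad \bar c=\frac{\operatorname{tr}(A\Gamma)}{\operatorname{tr}\Gamma}.
$$

For the window starting at $t_i$, where $0\le i\le n-k$, let $x_j=(\Delta_{i+l}^nX_j^o)_{l=1}^{k-1}$ and $x_0=(\Delta_{i+l}^nY^o)_{l=1}^{k-1}$. For $j\ge1$, let $\hat C_{jj'}$ be the quantity $x_j^\top(A-\bar cI)x_{j'}$, clipped to $[-Th,Th]$ if $j'\ge1$ and to $[-sTh,sTh]$ if $j'=0$. The score at $b$ is

$$
g_i(b)=\Big(\hat C_{j0}-\sum_{j'=1}^p\hat C_{jj'}b_{j'}\Big)_{j=1}^p .
$$

The term $\bar cI$ removes the noise bias, and clipping controls the jumps. The matrix $\hat C$ need not be positive semidefinite.

#### 3.1.2 Step 2: Exponentiated gradient recursion

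For $x\in\mathbb R^p$, define

$$
\pi_j(x)=\frac{2\lambda\cosh x_j}{1+2\lambda\cosh x_j},\qquad \psi_j(x)=\theta\,\pi_j(x)\tanh x_j,
$$

where $\lambda>0$ is the unique number for which $\sum_j\pi_j(x)=s$. Then $\psi(x)\in K$. For $\tau\in(0,1]$, let $\bar\tau=\lceil J\tau\rceil/J$ and $\eta_\tau=\kappa\sqrt{\bar\tau/(2L)}$. Start from $G_0=\cdots=G_{k-1}=0$, and for $0\le i\le n-k$ set

$$
b_i=\psi(G_i/\eta_1)+a\int_{t_{i+k}}^1\psi(G_i/\eta_\tau)\,d\tau,\qquad G_{i+k}=G_i+g_i(b_i). \tag{3.2}
$$

The integral is a sum of at most $J$ terms. The vector $b_i$ lies in $(1+a)K$ and uses only observations made before $t_i$. Set $b_i=0$ for all other $i$.

#### 3.1.3 Step 3: Averaging over windows

The Spectral Exponentiated Gradient (SEG) predictor is

$$
\hat\beta(t)=\frac1k\sum_{l=1}^{k-1}A_{ll}\,b_{i-l},\qquad t\in(t_{i-1},t_i]. \tag{3.3}
$$

The weights are nonnegative and sum to one. Averaging gives every instant the same total weight, which is why $\Sigma(t)$ needs no continuity.

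### 3.2 Theoretical results

Fix $\theta,\nu,\omega_X>0$, $a\ge0$, and $C_0\ge1+\omega_X^2$. The quantities $p$, $s$, and $\omega$ may depend on $n$.

**Assumption 1.** The following conditions hold, almost surely and for all $u\le t$ where applicable.

(a) $\max_j\Sigma_{jj}(t)\le1$ and $|\nu_z(t)|\le\nu$.

(b) $\beta(1)\in K$ and $\mu_\beta(t)\in aK$.

(c) The variables $\epsilon^X_{i,j}$ and $\epsilon_i^Y/s$ are sub-Gaussian with parameter $C_0$, and $V_{jj}\le\omega_X^2$ for $j\ge1$. For all $b\in(1+a)K$,
$$q(b)^{1/2}\le\omega+C_0\|b-\beta(t)\|_{\Sigma(t)}.$$

(d) Each $f\in\{\mu_0/s,\mu_1,\ldots,\mu_p\}$ satisfies $|f|\le C_0$ and $E[|f(t)-f(u)|^2\mid\mathcal F_u]\le C_0(t-u)$. Each coordinate of $(Y,X)$ jumps in $(u,t]$ with $\mathcal F_u$-conditional probability at most $C_0(t-u)$.

(e) $1\le s\le p/2$, $C_0^{-1}\le\omega\le C_0s$, and $r_n\log^4n\to0$.

**Remark 1.** Part (a) restricts only the diagonal of $\Sigma(t)$. The rank, loadings, and strength of any factors may change at any time. Part (b) covers every coefficient that stays in $K$ and has drift in $aK$. The last inequality in (c) holds in either of two cases:

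- $q(b)\le\omega^2$ on $(1+a)K$, with no condition on $\Sigma$;
- $q(\beta(t))\le\omega^2$ and $V^X\preceq C_0^2\Sigma(t)$.

Part (e) asks only that the risk bound tend to zero slightly faster than $\log^{-4}n$.

The first theorem bounds the risk of the SEG predictor.

**Theorem 1.** *Under (2.1)–(2.3) and Assumption 1, let $\chi=\min\{1,\|V^X\|_2/(s\omega_X^2)\}$. Then the SEG predictor satisfies*

$$
\mathcal R(\hat\beta)\le\{1+\chi/2+o(1)\}\,r_n .
$$

The next theorem shows that $r_n$ cannot be improved. Let $\mathcal P_n$ be the class of models satisfying Assumption 1 and $\|V^X\|_2\le C_0$.

**Theorem 2.** *Suppose that Assumption 1(e) holds, $p/s\to\infty$, and $\log(1+s/\omega^2)=o(\log(p/s))$. Then*

$$
\inf_{\hat\beta}\sup_{\mathcal P_n}\mathcal R(\hat\beta)\ge(1-o(1))\,r_n .
$$

*This holds even if the class is restricted to $\Sigma(t)=I$, Gaussian noise, and prices without drifts or jumps. If also $s\to\infty$, the minimax risk equals (1.1), and the SEG predictor attains it.*

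**Remark 2.** The logarithmic condition holds if $s=p^{o(1)}$, or if $\omega^2$ is at least of order $s$. The dimension may be much smaller or much larger than $n$. For large $p$, the order $s\kappa\sqrt{\log p}$ is the one known for a *constant* coefficient in an $\ell_1$ ball with $\kappa^{-2}$ independent observations (Raskutti et al., 2011).

We now turn to the model of Shin and Kim (2024). It has the form (2.1)–(2.3), with mutually independent driving Brownian motions and jumps of bounded intensity. We use only the following consequences of their assumptions, for some $\delta\in[0,1)$ and with $0^0=0$.

**(SK)** The entries of $\Sigma(t)$, $\nu_z(t)$, $\beta(t)$, and $\mu_\beta(t)$ are bounded, and $\Sigma(t)\succeq I/C$. Both $\sum_j|\beta_j(t)|^\delta$ and $\sum_j|\mu_{\beta,j}(t)|^\delta$ are at most $s$. The noise coordinates are sub-Gaussian with bounded parameter, and $\|V^X\|_2\le C$. Finally, $s=o(p)$ and $s\log^2p=o(n^{1/8})$.

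**Theorem 3.** *Under (SK) and Assumption 1(d), the SEG predictor, with suitable constants and $\omega=C\sqrt s$, satisfies*

$$
E\int_0^1\|\hat\beta(t)-\beta(t)\|_2^2\,dt\le Cs^{5/4}n^{-1/4}\sqrt{\log p}. \tag{3.4}
$$

*Conversely, let $2\le s\le\min(p,n)$. Take $\Sigma=I$, $\nu_z=1$, and independent standard normal noises. There is an exactly $s$-sparse diffusion $\beta$, whose entries, drift, and volatility are bounded by one, for which the left side of (3.4) is at least $s^{5/4}n^{-1/4}/C$ for every predictor.*

**Remark 3.** Theorem 1 of Shin and Kim (2024) bounds the squared spot error by

$$
Cs^{3-\delta}\big\{n^{-1/8}\log^2p+\sqrt{(\log p)/p}\big\}^{2-\delta}.
$$

For $\delta=0$, (3.4) replaces $s^3\log^4p$ by $s^{5/4}\sqrt{\log p}$ and removes the term in $1/p$. For $\delta>0$, it also improves the power of $n$. Two differences should be noted. Their bound is uniform in time, while (3.4) is averaged over time. Also, (3.4) uses the mean-square continuity of the price drifts in Assumption 1(d), which they do not impose.

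The factor $\theta s\sqrt{2\log(p/s)}$ in $r_n$ is asymptotically the Gaussian width of $K$. The last theorem shows that the width also governs the problem for other sets.

**Theorem 4.** *Fix $p$, a compact convex set $K\subset\mathbb R^p$, a matrix $\bar\Sigma\succ0$, and $\omega\in(0,C_0]$. Consider the models in which $\beta$ is a $K$-valued martingale, $\Sigma(t)\preceq\bar\Sigma$, $|\nu_z|\le\nu$, and Assumption 1(d) holds with $s=1$. Let $\epsilon^X=0$, and let $\epsilon^Y$ be sub-Gaussian with parameter $C_0$ and variance at most $\omega^2$. Then*

$$
\lim_{n\to\infty}n^{1/4}\inf_{\hat\beta}\sup\mathcal R(\hat\beta)=\sqrt{2\nu\omega}\;w(\bar\Sigma^{1/2}K).
$$

For example, take a single market beta in $[\beta_-,\beta_+]$ and market volatility at most $\bar\sigma$. The limit is then $\bar\sigma(\beta_+-\beta_-)\sqrt{\nu\omega/\pi}$.

## 4 Conclusion

We obtained the exact asymptotic minimax risk for predicting a high-dimensional semimartingale coefficient from noisy prices. Microstructure noise determines the rate and enters the constant. The factor structure affects neither, and an optimal predictor does not estimate it. This agrees with the empirical findings of Shin and Kim (2024), although we have not studied the predictor numerically.

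Three questions remain. The procedure takes the bounds of the class as known, and an adaptive version would be useful. For exactly sparse diffusions, Theorem 3 leaves a gap of order $\sqrt{\log p}$. Finally, the constant may change if the innovations of the coefficient are correlated with those of the prices.

## Appendix A Proofs

Throughout, $n$ is large. Assumption 1(e) gives $h\sim\kappa^2\log n\to0$, $h\ge n^{-1/2}$, and $s\le n^{1/4}$.

### A.1 Proof of Theorem 1

Let $z_l=4n\sin^2(l\pi/2k)$ and $\varphi(z)=\{(1+\omega_X^2z)(\nu^2+\omega^2z)\}^{-1}$. The matrix $\Gamma$ has eigenvalues $z_l/n$ and eigenvectors $\{\sqrt{2/k}\sin(ml\pi/k)\}_{m=1}^{k-1}$, for $1\le l<k$.

**Proposition 1.** *We have $\sum_{l=1}^{k-1}\varphi(z_l)\sim h/\kappa^2$. This remains true if $l=0$ is included, or if $\omega_X=0$. For fixed $\omega_X>0$,*

$$
\operatorname{tr}(APAQ)\sim\kappa^2h,\qquad \|AP\|_2\le C\kappa^2,\qquad \operatorname{tr}(AP)+\operatorname{tr}(A\Gamma)\le Ch,\qquad A_{ll}\le2 .
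$$

*In particular, $\|A\|_2\le Cn\kappa^2$ and $\bar c\le C/n$.*

**Proof of Proposition 1.** By monotonicity, the sum differs by $O(1)$ from $\frac k\pi\int_0^\pi\varphi(4n\sin^2(x/2))\,dx$, while $h/\kappa^2\to\infty$. The range $x>n^{-1/4}$ contributes $O(kn^{-3/4}\omega^{-2})=o(h/\kappa^2)$. On the remaining range, $2\sin(x/2)\sim x$ uniformly. The first claim now follows from

$$
\frac{k}{\pi\sqrt n}\int_0^\infty\varphi(x^2)\,dx=\frac{k}{2\nu(\omega+\nu\omega_X)\sqrt n}=\frac h{\kappa^2}.
$$

Since $\operatorname{tr}(P^{-1}Q^{-1})=n^2\sum_l\varphi(z_l)$, we obtain $\operatorname{tr}(APAQ)\sim\kappa^2h$ and $AP=(1+o(1))\kappa^2(nQ)^{-1}$. This bounds $\|AP\|_2$. Using $z_l\ge4nl^2/k^2$, it also gives $\operatorname{tr}(AP)\le C\kappa^2k/(\omega\sqrt n)\le Ch$. Finally, $\omega_X^2\Gamma\preceq P$, $I/n\preceq P$, and $A_{ll}\le(2/k)\operatorname{tr}A=2$. ∎

Fix a window starting at $t_i$. Let $E_i$ denote expectation given $\mathcal G_i=\mathcal F_{t_i}\vee\sigma(\epsilon_0,\ldots,\epsilon_{i-1})$, and let $\|\cdot\|_{\psi_1}$ be the corresponding conditional sub-exponential norm. Let $b\in(1+a)K$ be $\mathcal G_i$-measurable. With $I_l=(t_{i+l-1},t_{i+l}]$, put

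$$
S=\sum_lA_{ll}\int_{I_l}\Sigma(t)\{\beta(t)-b\}\,dt,\qquad \mathcal L_i=E_i\sum_lA_{ll}\int_{I_l}\|\beta(t)-b\|_{\Sigma(t)}^2\,dt .
$$

Let $\tilde x_j$ be $x_j$ with its drift and jump increments removed. Set $\tilde C_{jj'}=\tilde x_j^\top A\tilde x_{j'}-\operatorname{tr}(A\Gamma)V_{jj'}$, and let $\tilde g$ be the score built from $\tilde C$. We decompose

$$
g_i(b)=S+U+D,\qquad U=\tilde g-S,\qquad D=g_i(b)-\tilde g .
$$

**Proposition 2.** *For each $j$, $\|U_j\|_{\psi_1}\le Csh$ and $E_i\exp\{\pm D_j/(CsTh)\}\le1+Ch$. Consequently,*

$$
|E_iD_j|\le CsTh^2,\qquad E_iD_j^2\le Cs^2T^2h^3 .
$$

**Proof of Proposition 2.** Divide $Y^o$ by $s$, so that all coordinates obey the same bounds and are clipped at $Th$. For deterministic $v$, the variable $v^\top\tilde x_j$ is conditionally sub-Gaussian with variance proxy $Cv^\top Pv$. Expanding in the eigenvectors of $\Gamma$ gives $\|\tilde x_j^\top A\tilde x_j\|_{\psi_1}\le C\operatorname{tr}(AP)\le Ch$. Hence $\|\tilde C_{jj'}\|_{\psi_1}\le Ch$. In the original scale, this and $\|S\|_\infty\le Csh$ prove the first claim.

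Let $m_j$ be the vector of drift increments, and let $\check x_j=\tilde x_j+m_j$. For $\check C=\check x_j^\top(A-\bar cI)\check x_{j'}$, we have

$$
\check C-\tilde C_{jj'}=m_j^\top A\tilde x_{j'}+\tilde x_j^\top Am_{j'}+m_j^\top Am_{j'}-\bar c\{\check x_j^\top\check x_{j'}-\operatorname{tr}(\Gamma)V_{jj'}\}.
$$

Since $m_j^\top Am_j\le C\|A\|_2k/n^2\le Ch^2$, the first three terms have $\psi_1$ norm at most $Ch^{3/2}$. If the drift is frozen at $t_i$, the first two have conditional mean zero. The error $m'$ from freezing satisfies $E_im'^\top Am'\le Ch^3$ by Assumption 1(d). By the Cauchy–Schwarz inequality, the conditional means of these three terms are $O(h^2)$.

The expression in braces has three parts:

- a centered sum of $k-1$ one-dependent products of noises, with $\psi_1$ norm $O(\sqrt k)$;
- a centered sum of products of signal and noise, with $\psi_1$ norm $O(k/\sqrt n)$;
- a sum of products of signals, with $\psi_1$ norm $O(h)$.

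Because $\bar c\le C/n$ and $h\ge n^{-1/2}$, the last term also has $\psi_1$ norm $O(h^{3/2})$ and mean $O(h^2)$. Thus $d_1=(\check C-\tilde C_{jj'})/(Th)$ satisfies $E_ie^{\pm2d_1}\le1+Ch$. Also $\|\check C\|_{\psi_1}\le Ch$.

Next let $d_2=(\hat C_{jj'}-\check C)/(Th)$. On $\{|\check C|\le Th\}$ we have $|d_2|\le2$, and $d_2=0$ unless coordinate $j$ or $j'$ jumps in the window. On the complement, $|d_2|\le2|\check C|/(Th)$. Therefore

$$
E_ie^{2|d_2|}\le1+Ch+Ce^{-T/C}\le1+Ch .
$$

It follows that $E_ie^{\pm(d_1+d_2)}\le1+Ch$. The variable $D_j/(Th)$ is a linear combination of such terms, with $\mathcal G_i$-measurable coefficients whose absolute sum is at most $Cs$. Convexity gives the exponential bound. The moment bounds follow from $e^x\ge1+x$ and $\cosh x\ge1+x^2/2$. ∎

**Proposition 3.** *Let $c_j=V_{j0}-(V^Xb)_j$ and $\chi_j=c_j^2/\{\omega_X^2q(b)\}$, with $0/0=0$. Then $\chi_j\le1$ and $\sum_j\chi_j\le\|V^X\|_2/\omega_X^2$. For each fixed $\iota\in(0,1)$,*

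$$
E_i\,g_i(b)_j^2\le(1+\chi_j)\{(1+\iota)\kappa^2h+C_\iota T\kappa^2\mathcal L_i\}.
$$

**Proof of Proposition 3.** The vector $c$ is the covariance of $\epsilon^X$ with $\epsilon^Y-b^\top\epsilon^X$. The bounds on $\chi_j$ follow from the Cauchy–Schwarz inequality.

List the $k$ noises and the $k-1$ increments of the window in time order, with index $\alpha=1,\ldots,2k-1$. At a noise position, put
$$(u_\alpha,v_\alpha,e_\alpha)=(\epsilon_j^X,\ \epsilon^Y-b^\top\epsilon^X,\ 0).$$
At the position of $I_l$, let $(u_\alpha,v_\alpha,e_\alpha)$ be the increments over $I_l$ of $X_j^c$, $Z$, and $\int(\beta-b)^\top dX^c$. These triples are martingale differences.

There is a deterministic matrix $H$ with $\tilde x_j=Hu$ and $\tilde x_0-\sum_{j'}b_{j'}\tilde x_{j'}=H(v+e)$. Put $W=H^\top AH$. The conditional variances of $u_\alpha$ and $v_\alpha$ are at most $\mathsf p_\alpha$ and $\mathsf q_\alpha$, where $(\mathsf p_\alpha,\mathsf q_\alpha)$ equals $(\omega_X^2,q(b))$ at noise positions and $(1/n,\nu^2/n)$ elsewhere. We have

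$$
H\operatorname{Diag}(\mathsf p)H^\top=P,\qquad H\operatorname{Diag}(\mathsf q)H^\top=Q_b:=\nu^2I/n+q(b)\Gamma .
$$

Write $\bar u_\alpha=\sum_{\alpha'<\alpha}W_{\alpha\alpha'}u_{\alpha'}$, and define $\bar v_\alpha$ and $\bar e_\alpha$ in the same way. Then

$$
\begin{aligned}
U_j&=\sum_\alpha(u_\alpha\bar v_\alpha+v_\alpha\bar u_\alpha)+\sum_\alpha(u_\alpha\bar e_\alpha+e_\alpha\bar u_\alpha)\\
&\quad+\Big\{\sum_\alpha W_{\alpha\alpha}u_\alpha(v_\alpha+e_\alpha)-\operatorname{tr}(A\Gamma)c_j-S_j\Big\}\\
&=(I)+(II)+(III).
\end{aligned}
$$

Consider $(I)$. The conditional covariance of $u_\alpha$ and $v_\alpha$ is $c_j$ at noise positions and zero elsewhere. Orthogonality of martingale differences gives

$$
E_i(I)^2\le\operatorname{tr}(APAQ_b)+c_j^2\operatorname{tr}(A\Gamma A\Gamma)\le(1+\chi_j)\operatorname{tr}(APAQ_b).
$$

Square the inequality in Assumption 1(c) and average it over the window with weights $A_{ll}/h$. This yields $q(b)\le(1+\iota)\omega^2+C_\iota\mathcal L_i/h$. Hence $Q_b\preceq(1+\iota+C_\iota\mathcal L_i/h)Q$, and Proposition 1 gives

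$$
E_i(I)^2\le(1+\chi_j)\{(1+2\iota)\kappa^2h+C_\iota\kappa^2\mathcal L_i\}.
$$

Consider $(II)$. If $\alpha$ is the position of $I_l$, then

$$
\sum_{\alpha'}W_{\alpha\alpha'}^2\mathsf p_{\alpha'}=(APA)_{ll}\le C\kappa^2A_{ll}.
$$

Thus $E_i(\sum_\alpha u_\alpha\bar e_\alpha)^2\le C\kappa^2\mathcal L_i$. Moreover, $\bar u_\alpha$ is sub-Gaussian with variance proxy $C\kappa^2A_{ll}$. Splitting on the event $\{\bar u_\alpha^2\le T\kappa^2A_{ll}\}$ and using Hölder's inequality gives

$$
E_ie_\alpha^2\bar u_\alpha^2\le T\kappa^2A_{ll}E_ie_\alpha^2+Cs^2\kappa^2n^{-1}e^{-T/C}.
$$

Therefore $E_i(II)^2\le CT\kappa^2\mathcal L_i+o(\kappa^2h)$.

Consider $(III)$. At the position of $I_l$, $W_{\alpha\alpha}=A_{ll}\le2$. At the noise positions, the entries $W_{\alpha\alpha}$ sum to $\operatorname{tr}(A\Gamma)$. The formula for the eigenvectors shows that each is at most $(2/k)\operatorname{tr}(A\Gamma)\le C/n$. So $(III)$ is a sum of $2k-1$ martingale differences, each of $L^2$ norm at most $Cs/n$. Hence $E_i(III)^2\le Cs^2h/n=o(\kappa^2h)$.

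Finally, $E_iS_j^2\le h\mathcal L_i\le T\kappa^2\mathcal L_i$ by the Cauchy–Schwarz inequality, and $E_iD_j^2=o(\kappa^2h)$ by Proposition 2. Apply $(x+y)^2\le(1+\iota)x^2+(1+\iota^{-1})y^2$ with $x=(I)$, and rename $\iota$. ∎

The windows split into $k$ chains according to $i$ modulo $k$. Fix one chain, with starting times $\tau_0<\cdots<\tau_{N-1}$, and let $\tau_N=\tau_{N-1}+h\le1$. From now on, the index $m$ refers to the window starting at $\tau_m$. Write $g_m=g_m(b_m)$ and $\mathcal L=\sum_mE\mathcal L_m$.

By (2.2), $\beta(t)=E[\beta(1)-\int_t^1\mu_\beta\mid\mathcal F_t]$. In particular, $\beta(t)\in(1+a)K$. The formula remains true when the noises are added to the conditioning. Hence, for integrable $\mathcal G_{m+1}$-measurable vectors $y_m$,

$$
\sum_mE\langle\beta(\tau_{m+1}),y_m\rangle=E\Big\langle\beta(1),\sum_my_m\Big\rangle-\int_0^1E\Big\langle\mu_\beta(\tau),\sum_{m:\tau_{m+1}\le\tau}y_m\Big\rangle d\tau . \tag{A.1}
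$$

**Proposition 4.** *For any $\mathcal G_m$-measurable $b_m\in(1+a)K$,*

$$
\mathcal L\le\sum_mE\langle\beta(\tau_{m+1})-b_m,\,g_m\rangle+Cs^2Th\log(2p).
$$

**Proof of Proposition 4.** We treat the three parts of $g_m$ in turn.

In the inner product with $S_m$, replace $\beta(\tau_{m+1})$ by $\beta(t)$ inside the integral. The martingale increment has conditional mean zero, and the drift increment has $\ell_1$ norm $O(sh)$. Hence
$$E\langle\beta(\tau_{m+1})-b_m,S_m\rangle=E\mathcal L_m+O(s^2h^2).$$

For $U_m$, let $R=Z+\int(\beta-b_m)^\top dX^c$, and let $\Delta_l$ denote the increment over $I_l$. Averaging $U_{m,j}$ over the noises of the window leaves

$$
\sum_{l,l'}A_{ll'}\,\Delta_lX_j^c\,\Delta_{l'}R-\sum_lA_{ll}\,\Delta_l[X_j^c,R].
$$

By Itô's formula, this is a sum of square-integrable stochastic integrals against $X^c$ and $Z$ over the window. It is orthogonal to $\mathcal G_m$-measurable variables and to the increment of the bounded martingale $M$. Only the drift increment of $\beta$ remains. By Proposition 2, it contributes at most $Csh\,E\|U_m\|_\infty\le Cs^2h^2\log(2p)$.

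For $D_m$, Proposition 2 gives $|E\langle b_m,D_m\rangle|\le Cs^2Th^2$. Iterating its exponential bound shows that every partial sum $\bar D$ of the $D_m$ satisfies
$$E\exp\{\pm\bar D_j/(CsTh)\}\le(1+Ch)^{1/h}\le C.$$
Thus $E\|\bar D\|_\infty\le CsTh\log(2p)$. By (A.1),
$$\Big|\sum_mE\langle\beta(\tau_{m+1}),D_m\rangle\Big|\le Cs^2Th\log(2p).$$
Summing the other bounds over $N\le1/h$ windows completes the proof. ∎

**Proof of Theorem 1.** Define

$$
\Psi(x)=\min_{\lambda>0}\Big\{\sum_j\log(1+2\lambda\cosh x_j)-s\log\lambda\Big\}.
$$

The minimizer is the $\lambda$ of Step 2. Taking $\lambda=s/(2p)$ shows that $\Psi(0)\le sL$. Keeping only the $s$ largest $|x_j|$ shows that $\theta\Psi\ge\sigma_K$. If $\|y\|_\infty\le\iota$, then evaluating at the minimizer for $x$ gives

$$
\begin{aligned}
\Psi(x+y)-\Psi(x)&\le\sum_j\pi_j(x)\{\cosh y_j-1+\tanh x_j\sinh y_j\}\\
&\le\frac{\langle\psi(x),y\rangle}{\theta}+\frac{e^\iota}2\sum_j\pi_j(x)y_j^2 .
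\end{aligned}
$$

By clipping, $\|g_m\|_\infty/\eta_\tau\le CsTh\sqrt{JL}/\kappa\to0$, uniformly in $\tau$. We may therefore telescope the last inequality and obtain, pathwise,

$$
\begin{aligned}
\mathrm{Reg}_\tau&:=\max_{v\in K}\sum_{m:\tau_{m+1}\le\tau}\langle v-\psi(G_m/\eta_\tau),g_m\rangle\\
&\le\theta sL\eta_\tau+\frac{\theta e^\iota}{2\eta_\tau}\sum_{m:\tau_{m+1}\le\tau}\sum_j\pi_j(G_m/\eta_\tau)\,g_{m,j}^2 .
\end{aligned}
$$

The weights $\pi_j$ are $\mathcal G_m$-measurable, lie in $[0,1]$, and sum to $s$. Hence $\sum_j\pi_j(1+\chi_j)\le s(1+\chi)$. The outer sum has at most $\tau/h$ terms. Proposition 3 now yields

$$
E\,\mathrm{Reg}_\tau\le\theta s\kappa\sqrt{2L}\,\big\{(1+\chi/2+C\iota)\sqrt{\bar\tau}+C_\iota T\sqrt J\,\mathcal L\big\}.
$$

Since $\beta(1)\in K$ and $-\mu_\beta(\tau)\in aK$, (3.2) and (A.1) imply

$$
\sum_mE\langle\beta(\tau_{m+1})-b_m,g_m\rangle\le E\,\mathrm{Reg}_1+a\int_0^1E\,\mathrm{Reg}_\tau\,d\tau .
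$$

We have $\int_0^1\sqrt{\bar\tau}\,d\tau\to2/3$ and $r_nT\sqrt J\to0$. Because $\log(2p)\le L\log n$, the remainder in Proposition 4 is at most $Cr_n^2\log^4n=o(r_n)$. Thus

$$
\mathcal L\le\{1+\chi/2+C\iota+o(1)\}\,r_n+o(1)\,\mathcal L .
$$

The quantity $\mathcal L$ is finite, so the last term can be moved to the left.

By (3.3) and convexity, $\mathcal R(\hat\beta)$ is at most the average of $\mathcal L$ over the $k$ chains, plus $Cs^2h=o(r_n)$ for the indices outside $[0,n-k]$. Since $\iota$ is arbitrary, the theorem follows. ∎

### A.2 Proof of Theorem 2

We write $\mathsf I$ for mutual information and $\mathsf H$ for differential entropy. We use de Bruijn's identity (Dembo et al., 1991): if $\xi$ has a finite second moment and $\zeta$ is an independent standard normal vector, then for $v>0$ the derivative of $\mathsf H(\xi+\sqrt v\zeta)$ in $v$ is half the trace of the Fisher information matrix of $\xi+\sqrt v\zeta$.

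**Proposition 5.** *Let $B$ be a $d$-dimensional Brownian motion on $[0,1]$, and let $u_m=m/N$. Let $\mathcal D_0\subset\cdots\subset\mathcal D_N$ be $\sigma$-fields with $\mathsf I(B;\mathcal D_N)<\infty$. Suppose that the increments of $B$ after $u_m$ are independent of $\mathcal D_m\vee\sigma(B_u:u\le u_m)$.*

*For $0<u<1$, let $f(u,\cdot):\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded gradient and $E\operatorname{div}f(u,B_u)\ge w\ge0$. Let $b(u)$ be bounded and $\mathcal D_m$-measurable on $(u_m,u_{m+1}]$. Then, for every grid point $\varrho=u_{m_0}\in(0,1)$,*

$$
(1-\varrho)^2w^2\le\int_0^1E\|f(u,B_u)-b(u)\|_2^2\,du\;\cdot\;\{d\log(1/\varrho)+2\mathsf I(B;\mathcal D_N)\}.
$$

**Proof of Proposition 5.** For $u\in(u_m,u_{m+1})$, the conditional density $\rho_u$ of $B_u$ given $\mathcal D_m$ is a Gaussian convolution. It is therefore smooth and positive, with an integrable gradient. Put $\mathcal J(u)=E\|\nabla\log\rho_u(B_u)\|_2^2$. Integration by parts gives

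$$
w\le-E\langle f(u,B_u)-b(u),\nabla\log\rho_u(B_u)\rangle .
$$

Integrate over $[\varrho,1]$ and apply the Cauchy–Schwarz inequality. It remains to bound $\int_\varrho^1\mathcal J$.

Adding independent noise does not decrease entropy, so de Bruijn's identity yields

$$
\begin{aligned}
\frac12\int_\varrho^1\mathcal J&\le\sum_{m=m_0}^{N-1}\{\mathsf H(B_{u_{m+1}}\mid\mathcal D_m)-\mathsf H(B_{u_m}\mid\mathcal D_m)\}\\
&\le\mathsf H(B_1)-\mathsf H(B_\varrho)+\mathsf I(B_\varrho;\mathcal D_{m_0})+\sum_{m>m_0}\mathsf I(B_{u_m};\mathcal D_m\mid\mathcal D_{m-1}).
\end{aligned}
$$

The entropy difference equals $\frac d2\log(1/\varrho)$. In each information term, replace the value of $B$ by its whole path, which can only increase the term. The chain rule then bounds their sum by $\mathsf I(B;\mathcal D_N)$. ∎

We work in the following Gaussian submodel. The processes $X$ and $Z/\nu$ are independent standard Brownian motions, and the prices have no drifts or jumps. The noises are independent, with $\epsilon_i^X\sim N(0,\omega_X^2I)$ and $\epsilon_i^Y\sim N(0,\omega_Y^2)$. The coefficient is independent of all of these, and

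$$
\|\beta(t)\|_2\le\bar r,\qquad \omega_X\bar r=o(\omega),\qquad \omega_Y^2=\omega^2-\omega_X^2\bar r^2 .
$$

The filtration is generated by $(X,Z,\beta)$. Since $q(b)^{1/2}\le\omega+\omega_X\|b-\beta(t)\|_2$, Assumption 1(c) holds.

Divide time into blocks of length $h$, and reveal the noises at the block endpoints. Extra information can only lower the optimal risk. Given $\beta$, the returns of different blocks, with the endpoint noises removed, are independent. Let $\mathbb P_b$ be their law on a block where $\beta\equiv b$.

**Proposition 6.** *For $\|b\|_2,\|b'\|_2\le\bar r$,*

$$
\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{b'})\le(1+o(1))\frac{h}{2\kappa^2}\|b-b'\|_2^2 .
$$

*If $b$ has a single nonzero entry $\alpha$, the variance of $\log(d\mathbb P_b/d\mathbb P_0)$ under $\mathbb P_b$ is at most $Ch\alpha^2/\kappa^2$.*

**Proof of Proposition 6.** The noise covariance of the $k$ returns is a multiple of the Laplacian of a path with $k$ vertices. This matrix has the discrete cosine eigenvectors, with eigenvalues $z_l/n$ for $0\le l<k$. After rotating and multiplying by $\sqrt n$, the data become independent pairs $(\mathsf x_l,\mathsf y_l)$ with

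$$
\mathsf x_l\sim N\big(0,(1+\omega_X^2z_l)I\big),\qquad \mathsf y_l\mid\mathsf x_l\sim N\Big(\frac{b^\top\mathsf x_l}{1+\omega_X^2z_l},\ \nu^2+\omega_Y^2z_l+\frac{\|b\|_2^2\,\omega_X^2z_l}{1+\omega_X^2z_l}\Big).
$$

Let $\varphi_l=\{(1+\omega_X^2z_l)(\nu^2+\omega_Y^2z_l)\}^{-1}$. Then $\omega_X^4z_l^2\varphi_l\le\omega_X^2/\omega_Y^2$, and $\sum_l\varphi_l\sim h/\kappa^2$ by Proposition 1.

The divergence of $N(m,v)$ from $N(m',v')$ is at most $(m-m')^2/(2v')+(v-v')^2/(2vv')$. So pair $l$ contributes at most

$$
\tfrac12\varphi_l\|b-b'\|_2^2\,(1+4\bar r^2\omega_X^2/\omega_Y^2).
$$

This proves the first claim.

For the second claim, standardize the active covariate and $\mathsf y_l$ under $\mathbb P_0$. Under $\mathbb P_b$ their covariance matrix is $I+\Delta$, where $\Delta$ has off-diagonal entries $\alpha\sqrt{\varphi_l}$ and diagonal entries $0$ and $\alpha^2\omega_X^2z_l\varphi_l$. The log-likelihood ratio of this pair has variance $\frac12\operatorname{tr}\Delta^2\le C\alpha^2\varphi_l$. Sum over $l$. ∎

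Let $K'\subset\mathbb R^d$ be a compact convex subset of the ball of radius $\bar r$. The Bass martingale
$$F(u)=E[\nabla\sigma_{K'}(B_1)\mid B_u]$$
takes its values in $K'$.

**Proposition 7.** *Suppose that $\beta=F(m/N)$ on the $m$-th of $N$ consecutive blocks, and let $t=Nh$. Suppose that $N\to\infty$, $w(K')\ge w>0$, and $d\kappa=o(w\sqrt t)$. Then the risk $\mathcal R'$ of any predictor over these blocks satisfies*

$$
\mathcal R'+h\bar r^2\ge(1-o(1))\,\kappa w\sqrt t .
$$

**Proof of Proposition 7.** We have $F(u)=f(u,B_u)$ with $f(u,x)=E\nabla\sigma_{K'}(x+\sqrt{1-u}\,\zeta)$. Gaussian integration by parts and the identity $E[B_u\mid B_1]=uB_1$ give

$$
E\operatorname{div}f(u,B_u)=\frac{E\langle F(u),B_u\rangle}{u}=E\langle\nabla\sigma_{K'}(B_1),B_1\rangle=w(K').
$$

Let $\mathcal D_m$ be generated by the first $m$ blocks, and put $\bar b_m=E[F(u_m)\mid\mathcal D_m]\in K'$. The risk on block $m$ is at least $hE\|F(u_m)-\bar b_m\|_2^2$. Let $\bar{\mathcal R}=\mathcal R'+h\bar r^2$. Orthogonality of martingale increments gives

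$$
h\sum_{m=0}^{N-1}E\|F(u_{m+1})-\bar b_m\|_2^2\le\bar{\mathcal R}.
$$

Take $b(u)=\bar b_m$ on $(u_m,u_{m+1}]$. The integral in Proposition 5 is then at most $\bar{\mathcal R}/t$. By the chain rule and Proposition 6,

$$
\mathsf I(B;\mathcal D_N)\le\sum_{m=0}^{N-1}E\,\mathrm{KL}(\mathbb P_{F(u_{m+1})}\,\|\,\mathbb P_{\bar b_m})\le(1+o(1))\frac{\bar{\mathcal R}}{2\kappa^2}.
$$

With $x=\bar{\mathcal R}/(\kappa w\sqrt t)$, Proposition 5 becomes

$$
(1-\varrho)^2\le\frac{d\kappa}{w\sqrt t}\log(1/\varrho)\,x+(1+o(1))x^2 .
$$

Let $\varrho\to0$ sufficiently slowly. ∎

**Proof of Theorem 2.** The coefficient will be a sum of $\ell$ independent layers, where $\ell$ is fixed. Each layer uses its own $p'=\lfloor p/\ell\rfloor$ coordinates. Put

$$
s'=s\big\lceil(1+s/\omega^2)\min(L,\log n)\big\rceil .
$$

The hypotheses give $\log(p'/s')\sim L$ and $s^2/s'=o(\min\{\omega^2,s\})$. Each layer will have squared norm $O(s^2/s')$, so we can take $\bar r^2=Cs^2/s'$.

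When studying one layer, we reveal the other layers and the true paths of their covariates. Their contribution can then be subtracted from $Y^o$.

*One layer.* Fix $c>0$, $\tau\in(0,1]$, and $\iota\in(0,1)$, and let $R=c\theta s$. We construct a martingale in $cK$ for which every predictor has risk at least

$$
(1-\iota-o(1))\,R\kappa\sqrt{2\tau L} \tag{A.2}
$$

on $[0,\tau]$. Let

$$
d=\min\Big\{p',\ \Big\lceil\frac{R\sqrt\tau}{\kappa\sqrt{2L}}\Big\rceil\Big\},\qquad \alpha=\frac Rd .
$$

We have $d/s'\to\infty$, because $p'/s'\to\infty$ and $r_n\log n\to0$. It suffices to argue along subsequences, so we may assume that $\log(p'/d)/L\to\gamma\in[0,1]$. Then $\log(d/s')/L\to1-\gamma$.

Form $d$ groups of $n_1=\lfloor p'/d\rfloor$ coordinates. Select one coordinate uniformly from each group, independently. The layer evolves in two phases.

1. On the first $N_1=\lfloor(1-\iota)\gamma\tau/h\rfloor$ blocks, it equals $\alpha$ on the selected coordinates and zero elsewhere.
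2. On the next $N_2=\lfloor(1-\gamma)\tau/h\rfloor$ blocks, the selected coordinates follow the process of Proposition 7 with
$$K'=\Big\{b\in[0,R/s']^d:\ \sum_jb_j=R\Big\}.$$

It then stays constant up to time $\tau$. By symmetry, $F(0)=(\alpha,\ldots,\alpha)$, so the layer is a martingale. It lies in $cK$ and has squared norm at most $R^2/s'$.

Consider the first phase when $\gamma>0$. Then $\alpha\sim\kappa\sqrt{2L/\tau}$ and $\log n_1\sim\gamma L$. Fix a group, and reveal the other selections and the true covariate paths outside the group. Let $\Lambda_j$ be the likelihood ratio of selection $j$ with respect to $\mathbb P_0^{\otimes N_1}$. Let $\bar\Lambda$ be the average of the $\Lambda_j$, and let $j_*$ be the true selection.

By Proposition 6, $\log\Lambda_{j_*}$ has mean at most $(1-\iota+o(1))\gamma L$ and variance $O(L)$. Hence $\Lambda_{j_*}/n_1\to0$ in probability. Also $\Pr(\bar\Lambda\le x)\le x$, because $\bar\Lambda$ is the density of the data with respect to $\mathbb P_0^{\otimes N_1}$. So the posterior probability of the true selection, $\Pi=\Lambda_{j_*}/(n_1\bar\Lambda)$, tends to zero in probability.

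Even with all the data of this phase, the minimum mean squared error in the group is therefore $\alpha^2(1-E\Pi)=(1-o(1))\alpha^2$. The first phase contributes at least

$$
(1-o(1))N_1h\,d\alpha^2=(1-\iota-o(1))\,\gamma R\kappa\sqrt{2\tau L}.
$$

Consider the second phase when $\gamma<1$, and reveal the selections. Split the $d$ selected coordinates into $s'$ sets of size at least $\lfloor d/s'\rfloor$. Placing mass $R/s'$ on the largest Gaussian coordinate in each set shows that

$$
w(K')\ge(1-o(1))R\sqrt{2(1-\gamma)L}.
$$

We have $d\kappa=O(R/\sqrt L)$ and $h\bar r^2=o(s\kappa)$. Proposition 7 applies and gives a contribution of at least $(1-o(1))(1-\gamma)R\kappa\sqrt{2\tau L}$. Adding the two phases proves (A.2).

*Combining the layers.* Use $(c,\tau)=(1,1)$ for the last layer. If $a>0$, use $(c,\tau)=(a/\ell,\,i/\ell)$ for layer $i=1,\ldots,\ell-1$, and let this layer decrease linearly to zero on $[i/\ell,(i+1)/\ell]$. Only one layer has a drift at any time, and that drift lies in $aK$. Also $\beta(1)\in K$. The model therefore belongs to $\mathcal P_n$.

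Since $\Sigma=I$, the risks of the layers add. Every predictor has risk at least

$$
(1-\iota-o(1))\Big\{1+\frac a\ell\sum_{i=1}^{\ell-1}\sqrt{i/\ell}\Big\}\theta s\kappa\sqrt{2L}.
$$

Let $n\to\infty$, and then let $\ell\to\infty$ and $\iota\to0$. This proves the lower bound.

If $s\to\infty$, then $\chi\to0$ uniformly on $\mathcal P_n$. Theorem 1 and $L\sim\log(p/s)$ give (1.1). ∎

### A.3 Proof of Theorem 3

**Proof of Theorem 3.** For the upper bound, rescale $X$ by a constant so that $\Sigma_{jj}\le1$. A vector with bounded entries and $\sum_j|b_j|^\delta\le s$ has $\|b\|_1\le Cs$. Hence Assumption 1(b) holds for fixed $\theta$ and $a$.

On $(1+a)K$ we have $q(b)\le C(1+\|b\|_2^2)\le Cs$, so Assumption 1(c) holds with $\omega=C\sqrt s$. Then $r_n\le Cs^{5/4}n^{-1/4}\sqrt{\log p}=O(n^{-3/32})$, which verifies Assumption 1(e). Theorem 1 and $\Sigma(t)\succeq I/C$ give (3.4).

For the lower bound, let $d=\lfloor s/2\rfloor$, and let $B$ be an independent $d$-dimensional Brownian motion. Set $\beta_j(t)=\sin B_j(t)$ for $j\le d$, $\beta_j=1$ for $d<j\le2d$, and $\beta_j=0$ otherwise. The prices have no drifts or jumps. Clip the predictor to $[-1,1]$, and let $\mathcal R'$ be its risk on the first $d$ coordinates.

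Let $\mathcal D_0$ be generated by the true paths of $X_1,\ldots,X_d$, all observed covariates, and the noises at times $0$ and $1$. Let $y_i$ be the returns of $Y^o$ with these endpoint noises removed, and put $\mathcal D_i=\mathcal D_0\vee\sigma(y_1,\ldots,y_i)$. Gaussian conditioning gives

$$
y_i=\sum_{j\le d}\int_{t_{i-1}}^{t_i}\beta_j\,dX_j+m_i+\xi_i ,
$$

where $m$ is $\mathcal D_0$-measurable and $\xi\sim N(0,\Xi)$ is independent of $(\mathcal D_0,B)$. As in Proposition 6 with $k=n$, the matrix $n\Xi$ has the cosine eigenvectors and eigenvalues $1+z_l+dz_l/(1+z_l)$, where $z_l\ge4l^2/n$. Therefore

$$
\max_i(\Xi^{-1})_{ii}\le2\sum_{l=0}^{n-1}\Big(1+z_l+\frac{dz_l}{1+z_l}\Big)^{-1}\le C\sqrt{n/d}.
$$

Let $\phi_\Xi$ be the $N(0,\Xi)$ density. The value $\hat\beta(t_i)$ depends on $y$ only through $y_1,\ldots,y_{i-1}$. Hence

$$
y\mapsto\phi_\Xi\Big(\Big\{y_i-m_i-\sum_{j\le d}\hat\beta_j(t_i)\Delta_i^nX_j\Big\}_{i=1}^n\Big)
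$$

is a probability density given $\mathcal D_0$, because a triangular shift preserves Lebesgue measure. Put $e_i=\sum_{j\le d}\int_{t_{i-1}}^{t_i}(\beta_j-\hat\beta_j)\,dX_j$. Using this density as a reference law gives

$$
\mathsf I(B;\mathcal D_n)\le E\log\frac{\phi_\Xi(\xi)}{\phi_\Xi(\xi+e)}=\tfrac12Ee^\top\Xi^{-1}e+Ee^\top\Xi^{-1}\xi .
$$

Enlarge the filtration of $(X_1,\ldots,X_d)$ at time zero by all the other, independent, sources of randomness. In this filtration, $\hat\beta$ is predictable, the $e_i$ are martingale differences, and $\xi$ is known at time zero. So $Ee_i\xi_j=0$ for all $i,j$, and $Ee_ie_j=0$ for $i\ne j$. It follows that $\mathsf I(B;\mathcal D_n)\le C\sqrt{n/d}\,\mathcal R'$.

Apply Proposition 5 with $N=n$, $f_j(u,x)=\sin x_j$, $w=d/2$, and a grid point $\varrho\in[1/4,1/2]$. This gives

$$
d^2\le C\mathcal R'\big(d+\sqrt{n/d}\,\mathcal R'\big).
$$

Since $d\le n$, we conclude that $\mathcal R'\ge d^{5/4}n^{-1/4}/C$. ∎

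### A.4 Proof of Theorem 4

**Proof of Theorem 4.** A linear change of coordinates reduces the problem to $\bar\Sigma=I$. The lower bound is trivial if $w(K)=0$. Otherwise it follows from Proposition 7 with $\omega_X=0$, $K'=K$, $d=p$, and $N=\lfloor1/h\rfloor$.

For the upper bound, enclose $K$ in a set of the form (2.5) with $s=1$, and take $a=0$. Form the scores of Step 1 with any fixed $\omega_X>0$. Propositions 1–4 apply, since they do not use the condition $s\le p/2$. The proof of Proposition 3 also applies to $v^\top X$ for any $\mathcal G_m$-measurable unit vector $v$, and the noise covariance $c$ is now zero. Thus

$$
E_m[g_mg_m^\top]\preceq\{(1+\iota)\kappa^2h+C_\iota T\kappa^2\mathcal L_m\}I .
$$

We replace $\Psi$ by a Gaussian smoothing of the support function, as in Abernethy et al. (2014):

$$
\Phi(t,x)=E\,\sigma_K\big(x+\kappa\sqrt{(1+\iota)(1-t)+\iota}\;\zeta\big),\qquad b_m=\nabla\Phi(\tau_{m+1},G_m)\in K .
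$$

The function $\Phi$ is convex in $x$ and satisfies

$$
\Phi\ge\sigma_K,\qquad \Phi(t,0)\le\kappa\sqrt{1+2\iota}\,w(K),\qquad \partial_t\Phi+\tfrac12(1+\iota)\kappa^2\operatorname{tr}\nabla^2\Phi=0 .
$$

Since $\sigma_K$ is Lipschitz, the spatial derivatives of $\Phi$ of order $j\le4$ are bounded by $C_\iota\kappa^{1-j}$. In particular, $|\partial_t^2\Phi|\le C_\iota\kappa$. Also $\|g_m\|_2\le CTh$. A Taylor expansion around $(\tau_{m+1},G_m)$ gives

$$
E_m\{\Phi(\tau_{m+1},G_{m+1})-\Phi(\tau_m,G_m)-\langle b_m,g_m\rangle\}\le C_\iota\big(T\kappa\mathcal L_m+T^3h^3\kappa^{-2}+\kappa h^2\big).
$$

Sum over $m$ and use $\langle\beta(1),G_N\rangle\le\Phi(\tau_N,G_N)$. By (A.1) and Proposition 4,

$$
\mathcal L\le\kappa\sqrt{1+2\iota}\,w(K)+o(\kappa)+o(1)\mathcal L .
$$

Averaging as in Step 3 yields a predictor with

$$
\limsup_{n\to\infty}\,n^{1/4}\sup\mathcal R\le\sqrt{2\nu(\omega+\nu\omega_X)(1+2\iota)}\;w(K).
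$$

Letting $\iota\to0$ and $\omega_X\to0$ completes the proof. ∎
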